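# A DIRECT PROOF OF THE METRIC PROPERTY OF PERIMETER-TYPE DIVERGENCES

Claude

*Autonomous unpublished manuscript*

Österreicher [7] proved that, for each $p\in(1,\infty)$, the square root of the perimeter-type divergence $I_{f_p}$ is a metric on the probability distributions of a measurable space. This note gives a short, self-contained proof. Up to a constant factor, the divergence of two densities $q_0,q_1$ is the squared $L^2$-distance between $e^{-(tq_0)^p}$ and $e^{-(tq_1)^p}$, where $t>0$ carries the weight $t^{-2}$. One substitution and the expansion of one square establish this identity, and all the metric axioms can be read off from it.

Earlier proofs take three routes. The original one, continued by Österreicher and Vajda [8], verifies a monotonicity criterion of Kafka, Österreicher and Vincze [5]. Sra [10] derives a matrix version from the metric property of another divergence. The third route uses negative definite kernels and goes back to Schoenberg [9]. It is followed by Fuglede [3] and Fuglede and Topsøe [4], from whose work the present metrics are known to embed in Hilbert space, and by Briët and Harremoës [2] for the related Jensen divergences. Our proof is a shortcut through this third route. It keeps the classical integral for a fractional power and dispenses with the theory of kernels. For the Jensen–Shannon divergence, a proof by an explicit $L^2$-distance appears in Lin [6], Proposition 5.16.

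## 1. INTRODUCTION

Write $\mathcal M_1(\Omega,\mathcal A)$ for the probability distributions on an arbitrary measurable space $(\Omega,\mathcal A)$. Whenever finitely many distributions $Q_i$ are considered, $\mu$ is a $\sigma$-finite measure dominating all of them, for instance their sum, and $q_i:\Omega\to[0,\infty)$ are their $\mu$-densities.

**Definition.** For a continuous convex function $f:[0,\infty)\to\mathbb R$, the *$f$-divergence* of $Q_0$ and $Q_1$ is

$$I_f(Q_1,Q_0)=\int q_0\, f\Big(\frac{q_1}{q_0}\Big)\,d\mu .$$

Where $q_0=0$, the integrand means $q_1\cdot\lim_{u\to\infty}f(u)/u$, with $0\cdot\infty=0$. The integrand is positively homogeneous in $(q_0,q_1)$, so the choice of $\mu$ does not matter.

A real-valued function $\rho$ is a *distance* on $\mathcal M_1(\Omega,\mathcal A)$ if, for all $Q_0,Q_1,Q_2$,

(M1) $\rho(Q_0,Q_1)\ge 0$, and $\rho(Q_0,Q_1)=0$ exactly when $Q_0=Q_1$,

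(M2) $\rho(Q_0,Q_1)=\rho(Q_1,Q_0)$,

(M3) $\rho(Q_0,Q_1)\le\rho(Q_0,Q_2)+\rho(Q_2,Q_1)$.

Beyond elementary integration, we use only Tonelli's theorem and the triangle inequality in $L^2$. The following two remarks serve for comparison, and nothing in Section 2 depends on them.

**Remark 1.** The proof in [7] has two parts. Theorems 1 and 2 of [5] reduce (M3) to the monotonicity of $(1-\sqrt u)^2/f_p(u)$ on $[0,1)$, with $f_p$ as defined below. That monotonicity is then obtained by three successive differentiations involving two auxiliary functions. The proof in [10], Theorem 4.1 of the arXiv version, rests on an integral of logarithms and on a separate theorem that the square root of the S-divergence is a metric. The proof below uses no derivative, no criterion and no auxiliary divergence.

**Remark 2.** The closest earlier argument is that of [2], Lemmas 1 and 2 and Theorem 4; see also [1], Chapter 3. It is written for Jensen divergences of discrete distributions, but it can be adapted to our case by taking $\alpha=1/p$ and replacing densities by their $p$-th powers. It has three steps:

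1. Represent $a^\alpha$ as an integral of $1-e^{-at}$.
2. Deduce that the kernel $(a+b)^\alpha$ is negative definite.
3. Apply Schoenberg's theorem to obtain an embedding in some Hilbert space.

Our Lemma 1 is the first step in another variable, without the evaluation of the constant. The product rule for exponentials is also used in [2]. The simplification is that negative definiteness and the embedding theorem both drop out, because the exponentials of the first step already are an embedding. It is this shortening that we contribute. Neither the Theorem nor the existence of an embedding is new.

## 2. THE MAIN RESULT

Fix $p\in(1,\infty)$. The perimeter-type divergence of [7] is generated by

$$f_p(u)=(1+u^p)^{1/p}-2^{1/p-1}(1+u),\qquad u\ge0,$$

so that

$$I_{f_p}(Q_1,Q_0)=\int\Big[(q_0^p+q_1^p)^{1/p}-2^{1/p-1}(q_0+q_1)\Big]\,d\mu. \tag{1}$$

This is finite, since $(q_0^p+q_1^p)^{1/p}\le q_0+q_1$.

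**Lemma 1.** *There is a constant $c\in(0,\infty)$, depending only on $p$, such that*

$$\int_0^\infty\big(1-e^{-at^p}\big)\,\frac{dt}{t^2}=c\,a^{1/p}\qquad\text{for all } a\ge0 .$$

*Proof.* Let $c$ be the integral for $a=1$. Its integrand is positive and at most $\min(t^{p-2},t^{-2})$, so $0<c<\infty$ because $p>1$. For $a>0$ substitute $s=a^{1/p}t$. For $a=0$ both sides vanish. $\square$

**Interpretation of the exponentials.** The obstacle in (1) is the $l_p$-norm $r=(x^p+y^p)^{1/p}$, which couples its two arguments. By Lemma 1, $r$ is proportional to an integral of $1-e^{-(tr)^p}$, and in

$$e^{-(tr)^p}=e^{-(tx)^p}\cdot e^{-(ty)^p}$$

the arguments separate. The norm thus becomes the cross term of a square. Accordingly we attach to each $Q_i$ the measurable function

$$E_i(\omega,t)=e^{-(t\,q_i(\omega))^p}\qquad\text{on }\Omega\times(0,\infty),$$

and write $\|\cdot\|$ for the $L^2$-norm with respect to the product measure $d\mu\otimes t^{-2}dt$.

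**Theorem** (Österreicher [7]). *If $1<p<\infty$, then $\rho(Q_0,Q_1)=\sqrt{I_{f_p}(Q_1,Q_0)}$ is a distance on $\mathcal M_1(\Omega,\mathcal A)$.*

It follows from one identity.

**Lemma 2.** $\quad\|E_0-E_1\|^2=2c\cdot I_{f_p}(Q_1,Q_0)$.

*Proof.* We have

$$(E_0-E_1)^2=2(1-E_0E_1)-(1-E_0^2)-(1-E_1^2).$$

For fixed $\omega$, apply Lemma 1 to the three terms, with $a=q_0^p+q_1^p$, $a=2q_0^p$ and $a=2q_1^p$. This gives

$$\int_0^\infty(E_0-E_1)^2\,\frac{dt}{t^2}=c\,\Big[2(q_0^p+q_1^p)^{1/p}-2^{1/p}q_0-2^{1/p}q_1\Big],$$

which is $2c$ times the integrand in (1). Integrate with respect to $\mu$ and use Tonelli's theorem. $\square$

*Proof of the Theorem.* Given $Q_0,Q_1,Q_2$, use the same $\mu$ for all three. By Lemma 2 the divergences are nonnegative, the differences $E_i-E_j$ lie in $L^2$, and

$$\rho(Q_i,Q_j)=\frac{\|E_i-E_j\|}{\sqrt{2c}} .$$

Hence (M2) and (M3) are inherited from the norm. The functions $E_0$ and $E_1$ differ precisely on $\{q_0\ne q_1\}\times(0,\infty)$. This is a null set if and only if $q_0=q_1$ $\mu$-almost everywhere, that is, if and only if $Q_0=Q_1$. This proves (M1). $\square$
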